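# Accelerated $\ell_p$ Descent Without Choosing $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods in the $\ell_p$ norm, $2\le p\le\infty$, minimize a smooth convex function at the rate $L_pR_p^2/T^{1+2/p}$, and the best $p$ depends on the problem. The Stacey optimizer is built on this trade-off and selects $p$ by grid search. We determine what it costs not to know $p$. In dimension $d$, a deterministic method given only the target accuracy matches the complexity of the best $p$, up to an absolute constant factor and an *additive* $O(\sqrt{\log d}\,(\log\log d)^2)$ gradient queries. Conversely, every randomized method needs $\Omega(\sqrt{\log d/\log\log d})$ queries on some problems that take $O(1)$ queries once $p$ is known. Both bounds come from a combinatorial property of the family of norms. They extend to Schatten norms, and to mixed norms with $m$ unknown exponents, where the additive cost is $(\log d)^{m/2}$ up to powers of $\log\log d$.

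## 1. Introduction

The norm used by a first-order method determines both its constants and its rate. Suppose a convex $f:\mathbb R^d\to\mathbb R$ is $L_p$-smooth in $\ell_p$ and has a minimizer at $\ell_p$ distance $R_p$ from the starting point. For $p\ge2$, the method of Nemirovskii & Nesterov (1985) reaches error $\epsilon$ in a number of gradient queries of order

$$N_p:=\left(L_pR_p^2/\epsilon\right)^{p/(p+2)}. \tag{1}$$

Increasing $p$ worsens the exponent but may greatly reduce $L_pR_p^2$. Luo et al. (2025) use this trade-off to motivate Stacey, which couples $\ell_p$ steepest descent with a mirror descent sequence. They treat $p$ as a hyperparameter, find $p=2$ best on CIFAR and $p=3$ best for language modeling, and remark that parameter-free techniques might help with the choice.

Every exponent can be the right one. Fix $q\in[2,\infty]$, and let $t$ vanish on the first coordinate and be constant on the others, with $\|t\|_{q^*}=1$. For $f(x)=\frac12(x^{(1)}-1)^2+\frac12(\langle t,x\rangle-1)^2$, started at $0$, we have $L_pR_p^2\asymp d^{2|1/p-1/q|}$. A grid that loses only a constant factor in (1) therefore needs on the order of $\log d$ exponents. Running them all multiplies the cost by $\log d$, even before step sizes are tuned. This raises a question: *how many gradient queries is the knowledge of $p$ worth?*

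The answer is about $\sqrt{\log d}$, at every accuracy. Our method, Shared Coupling, keeps one primal sequence and one dual sequence for each candidate norm. All the dual sequences use the same gradients.

**Our Contributions:**

- **One method for every $p$.** Without knowing $p$, $L_p$, $R_p$ or the optimal value, we reach error $\epsilon$ in $O\big(\inf_{p\in[2,\infty]}N_p+\sqrt{\log d}\,(\log\log d)^2\big)$ queries (Theorem 2). No initial step size enters the bound.
- **A nearly matching lower bound.** The additive term is necessary up to powers of $\log\log d$, even for randomized methods and $p\in[2,3]$ (Corollary 4). In particular, no method is optimal for all $p$ with a dimension-free guarantee.
- **General families of norms.** For an arbitrary list of uniformly convex norms in the sense of (3) below, we bound the cost of adaptation above and below through configurations called stars (Theorems 1 and 3).
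- **Several exponents.** For mixed norms with $m$ exponents, the grid has about $(\log d)^m$ points. The additive cost is essentially the square root of this number.

## 2. Related Work

**Acceleration in a given norm.** For fixed $p<\infty$, the bound (1) is optimal in high dimension (Guzmán & Nemirovski, 2015). See Diakonikolas & Guzmán (2024) for a modern treatment of the upper bound. Li et al. (2026) and Yang & Yang (2026) develop adaptive and parameter-free methods within a given $\ell_p$ geometry.

**Adapting to the norm.** Foster et al. (2017) and Cutkosky (2019) obtain regret bounds for many norms simultaneously. We use Cutkosky's grid in $1/p$. These bounds concern strongly convex geometries, lose logarithmic factors, and are not accelerated. Kunstner et al. (2023) use failed descent steps to discard diagonal preconditioners, an idea that we also use.

The closest work is *The Radiant Dissent of Gradient Descent Methods* (2026), which accelerates with respect to a finite set of norms at once. Its accelerated results use a 1-strongly convex regularizer for each norm. We have seen only excerpts of that paper and restrict our comparison to this hypothesis. For $p>2$, such a regularizer has range $\Omega(d^{1-2/p})$ on the unit ball (d'Aspremont et al., 2018, Example 5.1), so bounds in terms of this range do not give (1). Here the candidates have different dimension-free rates, and the overhead is additive and smaller than the number of candidates.

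**Sources of our techniques.** The alternative between primal and dual progress comes from linear coupling (Allen-Zhu & Orecchia, 2017), and our stages resemble those of level methods (Lan, 2015). The weights follow Littlestone & Warmuth (1994). Our star number is an analogue for norms of the star number of Hanneke & Yang (2015). We bound it with the sphere argument of Dudley (1974) and Bronshtein & Ivanov (1975). The lower bound uses a locally smoothed maximum of affine functions, as in Guzmán & Nemirovski (2015).

## 3. Preliminaries and Assumptions

We write $p^*=p/(p-1)$ and mark dual norms by $*$. A function is $L$-smooth in $|\cdot|$ if $|\nabla f(x)-\nabla f(y)|_*\le L|x-y|$ for all $x,y$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. A method *reaches error $\epsilon$* when it queries a point with $f(x)-f^*\le\epsilon$. The starting point is $0$.

**Assumption 1 (Objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex, has a Lipschitz gradient, and attains its minimum $f^*$ at some $\theta^*$.

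If $f$ is 1-smooth in $|\cdot|$, then

$$|\nabla f(x)-\nabla f(y)|_*^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle. \tag{2}$$

Indeed, $F=f-\langle\nabla f(x),\cdot\rangle$ is minimized at $x$, so a steepest descent step from $y$ gives $F(x)\le F(y)-\frac12|\nabla F(y)|_*^2$. Adding the same inequality with $x$ and $y$ exchanged gives (2).

A *candidate* is a norm $|\cdot|_k$ with an exponent $p=p_k\in[2,\infty)$ for which Clarkson's inequality holds:

$$\left|\tfrac{x+y}2\right|_k^p+\left|\tfrac{x-y}2\right|_k^p\le\tfrac12\left(|x|_k^p+|y|_k^p\right). \tag{3}$$

It is *$N$-good* if $f$ is 1-smooth in $|\cdot|_k$ and $|\theta^*|_k^2\le\epsilon N^{1+2/p_k}$. For example, $\sqrt{L_p}\,\|\cdot\|_p$ is $N_p$-good.

Norms $|\cdot|_1,\dots,|\cdot|_n$ form a *$\Lambda$-star* if there are vectors $v_1,\dots,v_n$ with

$$|v_i|_{i,*}\ge\Lambda,\qquad |v_i|_{j,*}\le1\quad(j\ne i).$$

In view of (2), each norm in a star can be refuted by evidence that is consistent with all the others. The *star number* of a list is the size of its largest 2-star.

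**Assumption 2 (Scale of norms).** Norms $\|\cdot\|_{[u]}$ are indexed by $u\in[0,\frac12]^m$, and $p(u):=1/\min_iu_i$. For some $S\ge1$ and every $v\ne0$:

- (a) the map $u\mapsto\ln\|v\|_{[u],*}$ is convex;
- (b) this map is $S$-Lipschitz with respect to $\|\cdot\|_\infty$;
- (c) if $p(u)<\infty$, then $\|\cdot\|_{[u]}$ satisfies (3) with exponent $p(u)$.

The $\ell_p$ and Schatten-$p$ norms satisfy this with $m=1$, $u=1/p$ and $S=\max\{1,\ln d\}$. So do the mixed norms on arrays with $m$ indices and $d$ entries, obtained by taking the $\ell_{p_i}$ norm along each index in turn, with $u_i=1/p_i$. Appendix B verifies these claims.

Let $L_{[u]}$ be the smallest smoothness constant of $f$ in $\|\cdot\|_{[u]}$. Our benchmark is

$$N^*:=\max\Big\{1,\ \inf_u\big(L_{[u]}\|\theta^*\|_{[u]}^2/\epsilon\big)^{1/(1+2/p(u))}\Big\}.$$

## 4. Accelerating in All Norms at Once

The method assigns weights $w_k\ge0$ to a list of $K\ge2$ candidates. Write $w(A)=\sum_{k\in A}w_k$, let $W>0$ be the total weight, and let $\sigma$ be an upper bound on the star number. A candidate $k$ with $w_k>0$ is *active* if, for every vector $v$,

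$$|v|_{k,*}\ge2\quad\Longrightarrow\quad w\{j:|v|_{j,*}>1\}\ge\frac W{4\sigma}. \tag{4}$$

Thus strong evidence against an active candidate also refutes a definite fraction of the weight. A *core* is a set $A$ of active candidates with $w(A)\ge W/2$. A core always exists (Lemma 5), and finding one takes no queries.

**Algorithm 1: Stage$(y,h,n)$**

**initialize** $\tau=\frac1{n+1}$, $\gamma=\sqrt{hn/8}$, $\eta=\frac{16\ln K}n$, and $w_k=1$, $z_k=q_k=0$ for all $k$.

**repeat** $\lceil3n+8\sigma\ln K\rceil$ times, stopping early if all weights vanish:

1. Choose a core $A$ and set $z=\sum_{k\in A}w_kz_k/w(A)$.
2. Query $\theta=\tau z+(1-\tau)y$ and set $g=\nabla f(\theta)$. If $g=0$, return $\theta$.
3. Let $i\in A$ attain $G=\max_{k\in A}|g|_{k,*}$. Choose $e$ with $|e|_i=1$ and $\langle g,e\rangle=G$. Query $\theta'=\theta-\frac G8e$.
4. *(Refutation.)* If $f(\theta')>f(\theta)-G^2/16$, put $\Delta=\nabla f(\theta')-g$. Set $w_k\leftarrow0$ for every $k$ in the list with $|\Delta|_{k,*}^2>\langle\Delta,\theta'-\theta\rangle$.
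5. *(Cut.)* Otherwise, if $n(f(\theta)-f(y))+h\ge\gamma G$, put $a=g/G$. For each $k\in A$:
   - set $\ell_k=(1+\langle a,z_k-z\rangle/\gamma)_+$ and $w_k\leftarrow w_k\exp(-\eta\ell_k^2)$;
   - set $q_k\leftarrow q_k-2^{-p_k}(\gamma\ell_k)^{p_k-1}a$ and $z_k\leftarrow\arg\max_x\{\langle q_k,x\rangle-\frac1{p_k}|x|_k^{p_k}\}$;
   - if $|z_k|_k>\gamma\sqrt n/4$, set $w_k\leftarrow0$.
6. Replace $y$ by whichever of $y,\theta,\theta'$ has the smallest value.

**return** $y$.

**Algorithm 2: Shared Coupling**

**input** a list of candidates, $\sigma$, $N\ge1$, $\epsilon$.

1. Query $y=0$.
2. For $r=\lceil2\log_2N\rceil,\dots,1,0$, set
$$n_r=\left\lceil\max\{1152\,N2^{-r/2},\ 256\ln^2K\}\right\rceil,\qquad y\leftarrow\text{Stage}(y,2^r\epsilon,n_r).$$

**return** $y$.

For multiples of $\ell_p$ norms, steps 3 and 5 are the primal and dual updates of Stacey$_{(p,p)}$ with different step sizes, and without momentum, weight decay or a stabilizer.

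### 4.1. Analyzing Shared Coupling

**Theorem 1.** *Let Assumption 1 hold, and let the list have $K\ge2$ candidates and star number at most $\sigma$. Algorithm 2 makes*

$$O\big(N+(\sigma+\log K)\log K\,\log(2N)\big)$$

*queries, with an absolute constant. If some candidate is $N$-good, its output has error at most $\epsilon$.*

*Proof Sketch.* A stage reduces the error from $2h$ to $h$. An iteration that is neither a refutation nor a cut lowers $f(y)$ by $h/(2n)$. A refutation removes a $1/(4\sigma)$ fraction of the weight and spares the good candidate. A cut separates $z$ from $\theta^*$ with margin $\gamma$, so the losses $\ell_k$ average at least $1$. Mirror descent, however, limits the good candidate to $\sum\ell_k^2\le n/36$ over $n$ cuts.

Because we penalize the *square* of the loss, the good candidate has a constant advantage in this comparison. The size of the list then affects the number of cuts only through the requirement $n\ge256\ln^2K$, and no function of $K$ multiplies $N$. Appendix A.1 has the complete proof. $\square$

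### 4.2. Adapting to $p$

**Theorem 2 (Main).** *Under Assumptions 1 and 2, a deterministic method given only $\epsilon$ and the scale of norms reaches error $\epsilon$ within*

$$C_m\big(N^*+S^{m/2}\log^2(2S)\big)$$

*queries, where $C_m$ depends only on $m$. In particular, for $\ell_p$ or Schatten-$p$ norms and $d\ge16$, the number of queries is*

$$O\Big(\inf_{2\le p\le\infty}\big(L_pR_p^2/\epsilon\big)^{p/(p+2)}+\sqrt{\log d}\,(\log\log d)^2\Big).$$

*Proof Sketch.* Given a guess for $N^*$, the first gradient confines the relevant smoothness constant to a known range. Candidates then become grid points in $\mathbb R^{m+1}$, with $m$ coordinates for the exponents and one for the logarithm of the smoothness constant. They lie in a ball of radius $D=O_m(S+\log N)$.

By Assumption 2, the candidates that pass one test (2) lie in a convex set, and those that fail it strongly lie at distance more than $1$ from that set. Each point of a star is therefore separated from all the others by a hyperplane with unit margin. Only $O_m(D^{m/2})$ such points fit in the ball. We apply Theorem 1 and double the guess. Appendix A.2 has the complete proof. $\square$

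## 5. Lower Bounds

### 5.1. Stars Force Additional Queries

The stars that appear in the upper bound are also obstructions, provided they are well separated.

**Theorem 3.** *Let $|\cdot|_1,\dots,|\cdot|_n$ form a $12n^2$-star, with $n\ge2$. For every randomized method and every $T$, there are an index $j$ and a convex $f$ with the following properties. The function is 3-smooth in $|\cdot|_j$, it has a minimizer with $|\theta^*|_j=2$, and the method reaches error $1/8$ within $T$ queries with probability at most $2T/n$.*

*Proof Sketch.* The objective offers $n$ directions of descent, and steep walls block all but one. The walls are mild in the norm belonging to the open direction. We take a smoothed maximum of the walls and place them at random offsets, so that a query typically reveals only one new wall. Appendix A.3 has the complete proof. $\square$

**Corollary 4.** *Fix $m$ and $\epsilon>0$, and let $d$ be sufficiently large. Consider the $\ell_p$ norms or the Schatten norms of square matrices ($m=1$), or the mixed norms on arrays with $m$ equal sides. Any randomized method that reaches error $\epsilon$ with probability at least $1/2$ on every objective with $N^*\le96$ needs*

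$$\Omega_m\big((\log d/\log\log d)^{m/2}\big)$$

*queries. This remains true if the infimum defining $N^*$ is restricted to exponents in $[2,3]$.*

The unknown exponent is responsible for this cost. If $p<\infty$ is known, $O(1+N_p)$ queries suffice even when $L_p$ and $R_p$ are unknown (Remark 9).

### 5.2. Discussion

For $\ell_p$ norms, our upper and lower bounds on the additive cost differ by a factor $(\log\log d)^{5/2}$, which we leave open. The results concern convex objectives with exact values and gradients, the setting of (1). They make no claim about stochastic nonconvex training. The method of Theorem 2 keeps its best point but does not certify when the target has been reached. We have not optimized constants or run experiments.

**Algorithmic efficiency.** For $\ell_p$ norms, the list has $K=O(\log d\cdot\log(dN))$ members. An iteration uses two queries and $O(Kd)$ memory and scalar operations, counting powers. It also finds a core, through a planar computation on $K$ points (Remark 8). The saving over grid search is thus in gradient queries, not in optimizer state.

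## 6. Conclusion

The best point on the trade-off between geometry and acceleration can be attained without knowing where it lies. Grid search multiplies the query cost by the size of the grid. Sharing gradients replaces this factor by an additive term, essentially the square root of the grid size, and no method can do substantially better.

## References

- Allen-Zhu, Z. and Orecchia, L. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.
- Bronshtein, E. M. and Ivanov, L. D. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- Clarkson, J. A. Uniformly convex spaces. *Trans. AMS*, 1936.
- Cutkosky, A. Combining online learning guarantees. *COLT*, 2019.
- d'Aspremont, A., Guzmán, C., and Jaggi, M. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- Diakonikolas, J. and Guzmán, C. Complementary composite minimization, small gradients in general norms, and applications. *Math. Program.*, 2024.
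- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Foster, D. J., Kale, S., Mohri, M., and Sridharan, K. Parameter-free online learning via model selection. *NeurIPS*, 2017.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Kunstner, F., Portella, V. S., Schmidt, M., and Harvey, N. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.
- Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.
- Li, B., Zhou, D., and He, C. A simple adaptive accelerated optimistic dual averaging method for unconstrained convex optimization in $p$-norm geometry. arXiv:2611.05334, 2026.
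- Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Inf. Comput.*, 1994.
- Luo, X., Bai, C. S., Li, B., Drineas, P., Zhang, R., and Bullins, B. Stacey: Promoting stochastic steepest descent via accelerated $\ell_p$-smooth nonconvex optimization. *ICML*, 2025.
- McCarthy, C. A. $c_p$. *Israel J. Math.*, 1967.
- Nemirovskii, A. S. and Nesterov, Y. E. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.
- *The Radiant Dissent of Gradient Descent Methods.* arXiv:2612.12891, 2026.
- Yang, S. and Yang, Y. Optimal parameter-free gradient minimization in $\ell_p$ geometry. arXiv:2608.26688, 2026.

## A. Proofs

### A.1. Complete Proof for Theorem 1

Stage $r$ makes $O(n_r+\sigma\log K)$ queries. There are $O(\log 2N)$ stages and $\sum_rN2^{-r/2}=O(N)$, which gives the query bound.

Let $\kappa$ be an $N$-good candidate, with exponent $p$. Since $1\le1+2/p\le2$, the parameters $h=2^r\epsilon$ and $n=n_r$ satisfy $hn^{1+2/p}\ge1152\,\epsilon N^{1+2/p}$. Hence, in every stage,

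$$|\theta^*|_\kappa\le\gamma n^{1/p}/12. \tag{5}$$

Also $f(0)-f^*\le\frac12|\theta^*|_\kappa^2\le\epsilon N^2/2$, so the first stage starts with error at most $2h$. It suffices to show that a stage starting with error at most $2h$ returns a point with error at most $h$.

Suppose it does not. By step 6, all the points $y,\theta,\theta'$ in the stage then have error greater than $h$. In particular, $g\ne0$ throughout. We examine the three kinds of iteration.

**Descents.** Call an iteration a descent if it is neither a refutation nor a cut. The tests in steps 4 and 5 both fail, so

$$f(\theta')\le f(\theta)-\frac{G^2}{16}<f(y)-\frac hn+\frac{\gamma G}n-\frac{G^2}{16}\le f(y)-\frac hn+\frac{4\gamma^2}{n^2}=f(y)-\frac h{2n}.$$

Since $f(y)$ never increases, there are fewer than $2n$ descents.

**Refutations.** Put $b=\langle\Delta,\theta'-\theta\rangle$. Convexity gives

$$\langle\nabla f(\theta'),\theta'-\theta\rangle\ge f(\theta')-f(\theta)>-G^2/16,$$

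while $\langle g,\theta'-\theta\rangle=-G^2/8$. Thus $b>G^2/16$. Since $b\le|\Delta|_{i,*}\,G/8$, the vector $v=\Delta/\sqrt b$ satisfies $|v|_{i,*}\ge8\sqrt b/G>2$.

The candidate $i$ is active, so by (4), step 4 multiplies $W$ by at most $1-1/(4\sigma)$. By (2), it leaves $w_\kappa$ unchanged.

**Cuts.** Every candidate of positive weight has $|z_k|_k\le\gamma\sqrt n/4$, and $|a|_{k,*}\le1$ for $k\in A$. Hence $|\langle a,z_k\rangle|\le\gamma\sqrt n/4$ on $A$, and the same bound holds for the average $z$. It follows that $0\le\ell_k\le1+\sqrt n/2\le\sqrt n$.

The condition $n\ge256\ln^2K$ gives $\eta\sqrt n\le1$, so $\eta\ell_k\le1$. Together with $\ell^2\ge\ell-\frac14$, this yields

$$1-\exp(-\eta\ell_k^2)\ge\tfrac12\min\{\eta\ell_k^2,1\}\ge\tfrac\eta2\left(\ell_k-\tfrac14\right).$$

By the definition of $z$, we have $\sum_{k\in A}w_k\ell_k\ge w(A)$. A cut therefore removes weight at least $\frac{3\eta}8w(A)\ge\frac{3\eta}{16}W$. After $n$ cuts we would have

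$$W\le K\exp(-3\eta n/16)=K^{-2}. \tag{6}$$

**The good candidate.** Since $z-\theta=n(\theta-y)$, convexity and the test in step 5 show that every cut satisfies

$$\langle g,z-\theta^*\rangle=n\langle g,\theta-y\rangle+\langle g,\theta-\theta^*\rangle\ge n(f(\theta)-f(y))+h\ge\gamma G.$$

Whenever $\kappa\in A$ and $\ell_\kappa>0$, we thus have $\langle a,z_\kappa-\theta^*\rangle\ge\gamma\ell_\kappa$ and $|a|_{\kappa,*}\le1$. In all other cuts, $z_\kappa,q_\kappa,w_\kappa$ are unchanged, and we count $\ell_\kappa$ as zero. Lemma 6 and (5) give

$$\sum_{\text{cuts}}\ell_\kappa^p\le\frac n{6^p},\qquad |z_\kappa|_\kappa\le3|\theta^*|_\kappa\le\frac{\gamma\sqrt n}4.$$

So $w_\kappa$ is never set to zero, and the stage does not stop early. Over at most $n$ cuts, Hölder's inequality gives $\sum\ell_\kappa^2\le n^{1-2/p}(n/6^p)^{2/p}=n/36$. As long as at most $n$ cuts have occurred, it follows that

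$$W\ge w_\kappa\ge\exp(-\eta n/36)\ge K^{-1}.$$

**Counting.** Comparison with (6) shows that there are fewer than $n$ cuts. If there are $F$ refutations, then $K^{-1}\le K\exp(-F/(4\sigma))$, so $F\le8\sigma\ln K$. The stage therefore has fewer than $3n+8\sigma\ln K$ iterations, contradicting its prescribed length. $\square$

**Lemma 5 (Cores exist).** *If the star number is at most $\sigma$, the active candidates have total weight at least $W/2$.*

*Proof.* We use a Turán-type greedy argument. Let $\delta=W/(4\sigma)$, and let $U$ be the set of inactive candidates of positive weight. For each $k\in U$, choose $v_k$ with $|v_k|_{k,*}\ge2$ such that $H_k=\{j:|v_k|_{j,*}>1\}$ has weight less than $\delta$. Note that $k\in H_k$.

For nonempty $V\subseteq U$,

$$\sum_{k\in V}w_k\,w\{j\in V:k\in H_j\}=\sum_{j\in V}w_j\,w(H_j\cap V)<\delta\,w(V).$$

Some $k\in V$ therefore has $w\{j\in V:k\in H_j\}<\delta$. Starting from $V=U$, select such a $k$, delete this set and $H_k$ from $V$, and repeat until $V$ is empty. Each round deletes weight less than $2\delta$.

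Any distinct selected $j,k$ satisfy $j\notin H_k$ and $k\notin H_j$, so the selected candidates form a 2-star. There are thus at most $\sigma$ rounds, and $w(U)\le2\sigma\delta=W/2$. $\square$

**Lemma 6 (Dual sequence).** *Let $|\cdot|$ satisfy (3), and put $\phi=\frac1p|\cdot|^p$. Starting from $z=q=0$, perform updates*

$$q'=q-2^{-p}\lambda^{p-1}a,\qquad z'=\arg\max_x\{\langle q',x\rangle-\phi(x)\},$$

*where each update has $|a|_*\le1$ and $0<\lambda\le\langle a,z-\theta^*\rangle$. Then $\sum\lambda^p\le(2|\theta^*|)^p$, and every iterate satisfies $|z|\le3|\theta^*|$.*

*Proof.* We always have $q\in\partial\phi(z)$. Put $B(x)=\phi(x)-\phi(z)-\langle q,x-z\rangle$, and define $B'$ likewise from $(z',q')$. By (3) and the subgradient inequality at $z$,

$$\tfrac12\phi(x)+\tfrac12\phi(z)\ge\phi(z)+\tfrac12\langle q,x-z\rangle+\phi\left(\tfrac{x-z}2\right).$$

Hence $B(x)\ge2^{-p}|x-z|^p/p$. With $\rho=|z'-z|$,

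$$B'(\theta^*)-B(\theta^*)=-B(z')+\langle q-q',\theta^*-z'\rangle\le2^{-p}\left(-\frac{\rho^p}p+\lambda^{p-1}(\rho-\lambda)\right)\le-\frac{2^{-p}\lambda^p}p,$$

where the last step is Young's inequality. Initially $B(\theta^*)=|\theta^*|^p/p$, so telescoping proves the first claim. It also gives $2^{-p}|z-\theta^*|^p\le|\theta^*|^p$, which proves the second. $\square$

### A.2. Complete Proof for Theorem 2

**The method.** Query $0$ and put $g_0=\nabla f(0)$. We may assume $f(0)-f^*>\epsilon$, so $g_0\ne0$. Set

$$c=\|g_0\|_{[0],*}/\sqrt\epsilon,\qquad N_0=\lceil S^{m/2}\log_2^2(2S)\rceil.$$

For $N=N_0,2N_0,4N_0,\dots$, let $J=\lceil S+\log_2N+3\rceil$ and form the list

$$|x|_{(u,j)}=c\,2^j\|x\|_{[u]},\qquad u\in\frac1{2\lceil S\rceil}\{1,\dots,\lceil S\rceil\}^m,\quad j\in\{-J,\dots,J\},$$

with exponents $p(u)$. These are candidates by Assumption 2(c), and $\log K=O_m(\log J)$. Run Algorithm 2 on this list with parameter $32N$ and the bound $\sigma=O_m(J^{m/2})$ from Lemma 7.

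**Every guess $N>N^*$ succeeds.** Some $\bar u$ satisfies $L_{[\bar u]}\|\theta^*\|_{[\bar u]}^2\le\epsilon N^{1+2/p(\bar u)}$. Round it up coordinatewise to a grid point $u$ with $\|u-\bar u\|_\infty\le1/(2S)$. Then $p(u)\le p(\bar u)$. By Assumption 2(b) and duality, the two norms differ by a factor at most $\exp(1/2)$. Writing $L=L_{[u]}$ and $R=\|\theta^*\|_{[u]}$, we obtain

$$LR^2\le8\epsilon N^{1+2/p(u)},\qquad\text{and so}\qquad\sqrt L\,R\le3N\sqrt\epsilon.$$

Smoothness gives $\|g_0\|_{[u],*}\le LR$, and convexity gives $\epsilon<\|g_0\|_{[u],*}R$. Therefore

$$\frac1{3N}\le\frac{\sqrt{\epsilon L}}{\|g_0\|_{[u],*}}\le3N. \tag{7}$$

The dual norms of $g_0$ at $u$ and at $0$ differ by a factor at most $\exp(S/2)\le2^S$. Hence $j=\lceil\log_2(\sqrt L/c)\rceil$ satisfies $|j|\le J$. Since $\sqrt L\le c2^j\le2\sqrt L$, the function $f$ is 1-smooth in $|\cdot|_{(u,j)}$, and

$$|\theta^*|_{(u,j)}^2\le4LR^2\le\epsilon(32N)^{1+2/p(u)}.$$

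This candidate is $32N$-good, so Theorem 1 applies.

**The cost.** Guess $N$ costs $O_m(N+J^{m/2}\log J\log2N)$ queries. If $N\le(2S)^m$, then $J=O_m(S)$ and the second term is $O_m(N_0)$. Otherwise $J=O_m(N^{1/m})$ and the second term is $O_m(\sqrt N\log^22N)$. In both cases the guess costs $O_m(N)$.

The first guess exceeding $N^*$ is at most $\max\{N_0,2N^*\}$. Summing over the guesses up to it gives $O_m(N^*+N_0)$. $\square$

**Lemma 7 (Stars in a scale).** *The list above has star number at most $\sigma=2(m+1)(9D)^{m/2}$, where $D=\sqrt{m+4}\,J$.*

*Proof.* Allow all $u\in[0,\frac12]^m$ and $j\in\mathbb R$, and index the norms by $\xi=2(Su,j)$. The members of the list satisfy $\|\xi\|_2\le D$. For $v\ne0$, the function

$$\xi\mapsto\log_2|v|_{\xi,*}=\log_2\|v\|_{[u],*}-j-\log_2c$$

is convex. Its Euclidean Lipschitz constant is at most $\frac12\sqrt{1+(\ln2)^{-2}}<1$.

If $|v|_{k,*}\ge2$, the closed convex set $\{\xi:|v|_{\xi,*}\le1\}$ is therefore at distance more than $1$ from $\xi_k$. Projecting $\xi_k$ onto it gives a unit vector $\nu$ such that

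$$|v|_{\xi,*}\le1\quad\Longrightarrow\quad\langle\nu,\xi_k-\xi\rangle>1. \tag{8}$$

The members of a 2-star thus have unit vectors $\nu_k$ with

$$\langle\nu_k,\xi_k-\xi_l\rangle>1\qquad(k\ne l). \tag{9}$$

Choose $t_k>0$ so that $\zeta_k=\xi_k+t_k\nu_k$ has length $2D$. Then $t_k\ge D$, and expanding the square gives

$$\|\zeta_k-\zeta_l\|_2^2\ge2t_k\langle\nu_k,\xi_k-\xi_l\rangle+2t_l\langle\nu_l,\xi_l-\xi_k\rangle>4D.$$

The balls of radius $\sqrt D$ about the points $\zeta_k$ are disjoint and lie in the shell with radii $2D\pm\sqrt D$. By comparing volumes, their number is at most

$$(2\sqrt D+1)^{m+1}-(2\sqrt D-1)^{m+1}\le2(m+1)(3\sqrt D)^m.\qquad\square$$

**Remark 8 (Finding a core).** Call a candidate $k$ of positive weight *deep* if $w\{l:\langle\nu,\xi_k-\xi_l\rangle\le1\}\ge W/(4\sigma)$ for every unit vector $\nu$. By (8), deep candidates are active. Apply the greedy argument of Lemma 5 to the other candidates, taking violating half-spaces as the sets $H_k$. The selected points satisfy (9), so there are at most $\sigma$ of them. Hence the deep candidates form a core. For $m=1$, one tests depth by rotating a tangent line around the unit disc at $\xi_k$.

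**Remark 9 (Known $p$).** For a known $p<\infty$, use the list $2^j\|g_0\|_{p^*}\epsilon^{-1/2}\|\cdot\|_p$ with $|j|\le\log_2N+3$. Multiples of one norm have star number $1$. The argument for (7) shows that this list contains a $32N$-good candidate when $N\ge N_p$. Theorem 1, with doubling from $N=1$, gives $O(1+N_p)$ queries.

### A.3. Complete Proof for Theorem 3

**Construction.** Normalize the star vectors by $t_i=v_i/|v_i|_{i,*}$. Then $|t_i|_{i,*}=1$ and $|t_i|_{j,*}\le1/(12n^2)$ for $j\ne i$. Let $t=\sum_it_i$. Draw $b_1,\dots,b_n$ independently and uniformly from $[1,2]$, and put $a_i(x)=12n\langle t_i,x\rangle-b_i$. For $I\subseteq[n]$, define

$$F_I(x)=\frac12(1-\langle t,x\rangle)_+^2+\max_{\substack{\lambda\in\mathbb R_+^I\\ \sum_i\lambda_i\le1}}\Big\{\sum_{i\in I}\lambda_ia_i(x)-\frac1{2n}\|\lambda\|_2^2\Big\}.$$

Both terms are convex and nonnegative. The hard instances are $f_j=F_{[n]\setminus\{j\}}$. We compare them with $f_0=F_{[n]}$.

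**Smoothness.** In $|\cdot|_j$, the first term of $f_j$ has smoothness constant at most $|t|_{j,*}^2\le2$. As a function of $(a_i)_{i\ne j}$, the second term is the conjugate of a $\frac1n$-strongly convex function, so it is $n$-smooth in $\ell_2$. Moreover,

$$\sum_{i\ne j}(12n\langle t_i,x\rangle)^2\le|x|_j^2/n.$$

The second term is therefore 1-smooth in $|\cdot|_j$, and $f_j$ is 3-smooth.

**Minimizer.** Choose $\theta^*$ with $|\theta^*|_j=\langle t_j,\theta^*\rangle=2$. For $i\ne j$ we have $|\langle t_i,\theta^*\rangle|\le1/(6n^2)$. Thus $\langle t,\theta^*\rangle\ge1$ and $a_i(\theta^*)\le2/n-1\le0$. Hence $f_j(\theta^*)=0=\min f_j$.

**Exposure.** Put $\mu_j(x)=\max\{0,\max_{i\ne j}a_i(x)\}$. Say that $x$ *exposes* $j$ if $a_j(x)\ge\mu_j(x)-1/n$. We need two facts.

First, if $x$ does not expose $j$, then $f_0=f_j$ near $x$. To see this, suppose that the maximizer defining $f_0(x)$ has $\lambda_j>0$. Move a small mass from $j$ to an index attaining $\mu_j(x)$, or discard that mass if $\mu_j(x)=0$. The maximand increases at rate at least $\mu_j(x)-a_j(x)-1/n>0$, a contradiction. So $\lambda_j=0$ and $f_0(x)=f_j(x)$. The same holds nearby, because non-exposure is an open condition.

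Second, every $x$ with $f_j(x)\le1/8$ exposes $j$. The first term forces $\langle t,x\rangle\ge1/2$. Taking $\lambda$ to be a coordinate vector shows that $a_i(x)\le\frac18+\frac1{2n}\le1$ for $i\ne j$, so $\langle t_i,x\rangle\le1/(4n)$. It follows that $\langle t_j,x\rangle\ge1/4$ and $a_j(x)\ge3n-2>1\ge\mu_j(x)$.

**Counting exposures.** Fix the method's random seed. Let $x_1,\dots,x_T$ be its queries on $f_0$, and let $x_1^j,\dots,x_T^j$ be its queries on $f_j$. Let $E_j$ be the event that some $x_s^j$ exposes $j$. Let $Z_j$ be the event that

$$\mu_j(x_s^j)-1/n\le a_j(x_s^j)\le\mu_j(x_s^j)\qquad\text{for some }s\le T.$$

Neither $x_s^j$ nor $\mu_j$ depends on $b_j$. Given the other offsets, $Z_j$ confines $b_j$ to a union of $T$ intervals of length $1/n$. Hence $\Pr(Z_j)\le T/n$.

On $E_j\setminus Z_j$, let $s$ be the first time that $x_s^j$ exposes $j$. The first fact shows by induction that $x_s^j=x_s$. Since $Z_j$ fails, $a_j(x_s)>\mu_j(x_s)$, so $j$ is the unique maximizer of $i\mapsto a_i(x_s)$. Each $s$ has at most one such index. Thus at most $T$ of the events $E_j\setminus Z_j$ occur together, and

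$$\frac1n\sum_{j=1}^n\Pr(E_j)\le\frac Tn+\frac Tn.$$

By the second fact, success on $f_j$ implies $E_j$. Averaging over the seed, and then choosing $j$ and the offsets, proves the theorem. $\square$

### A.4. Complete Proof for Corollary 4

Fix integers $B,\Lambda\ge2$. In dimension at least $\Lambda^{12B^2}$, choose disjoint coordinate blocks of sizes $d_k=\Lambda^{12Bk}$ for $0\le k<B$, with indicator vectors $\mathbf 1_k$. For $0\le j,k<B$, put

$$\frac1{p_j}=\frac12-\frac j{6B},\qquad |x|_j=\Lambda^{j^2}\|x\|_{p_j},\qquad t_k=\Lambda^{-k^2}d_k^{-1/2}\mathbf 1_k.$$

Then $p_j\in[2,3]$, and

$$|t_k|_{j,*}=\Lambda^{-j^2-k^2}d_k^{\,j/(6B)}=\Lambda^{-(j-k)^2}.$$

The vectors $\Lambda t_k$ show that these $B$ norms form a $\Lambda$-star. Placing them on a diagonal gives the same star for Schatten norms.

For mixed norms, take multi-indices $\mathbf j,\mathbf k\in\{0,\dots,B-1\}^m$. Use the exponents $(p_{j_1},\dots,p_{j_m})$, the multiplier $\Lambda^{\|\mathbf j\|_2^2}$, and the tensors $t_{\mathbf k}=t_{k_1}\otimes\cdots\otimes t_{k_m}$. Mixed norms factor on pure tensors, so $|t_{\mathbf k}|_{\mathbf j,*}=\Lambda^{-\|\mathbf j-\mathbf k\|_2^2}$. This gives a $\Lambda$-star of size $n=B^m$.

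Take $\Lambda=12B^{2m}$. The blocks fit when $B=\lfloor c_m\sqrt{\ln d/\ln\ln d}\rfloor$ for a sufficiently small $c_m>0$. Apply Theorem 3 and multiply its objectives by $8\epsilon$. The product $LR^2$ is invariant under rescaling the norm, so these objectives have $LR^2/\epsilon\le96$ in some norm of the scale. Hence $N^*\le96$. Success with probability $1/2$ requires $T\ge B^m/4$. $\square$

## B. $\ell_p$, Schatten and Mixed Norms

We verify Assumption 2 with $S=\max\{1,\ln d\}$.

**$\ell_p$ and Schatten norms.** If $1/q=(1-\lambda)/q_0+\lambda/q_1$ with $\lambda\in[0,1]$, Hölder's inequality gives

$$\big\||a|^{1-\lambda}|b|^\lambda\big\|_q\le\|a\|_{q_0}^{1-\lambda}\|b\|_{q_1}^\lambda. \tag{10}$$

Taking $a=b=v$ proves (a), because the dual exponent satisfies $1/q=1-u$. Part (b) follows from

$$\|v\|_{q'}\le\|v\|_q\le d^{1/q-1/q'}\|v\|_{q'}\qquad(q\le q'). \tag{11}$$

Applying these facts to singular values proves (a) and (b) for Schatten norms. For $2\le p<\infty$, inequality (3) is due to Clarkson (1936) for $\ell_p$ and to McCarthy (1967) for Schatten-$p$ norms.

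**Mixed norms.** The dual of a mixed norm is the mixed norm with conjugate exponents. Applying (10) and (11) one index at a time proves (a) and (b).

For (c), let $p=\max_ip_i<\infty$ and consider

$$\left(\|x+y\|^p+\|x-y\|^p\right)^{1/p}\le2^{1/p}\left(\|x\|^{p^*}+\|y\|^{p^*}\right)^{1/p^*}. \tag{12}$$

This holds for real numbers (Clarkson, 1936). Suppose it holds in a space $X$, and let $p^*\le q\le p$. For $x,y\in\ell_q(X)$, Minkowski's inequality bounds the left side of (12) by

$$\Big(\sum_i\big(\|x_i+y_i\|^p+\|x_i-y_i\|^p\big)^{q/p}\Big)^{1/q}\le2^{1/p}\Big(\sum_i\big(\|x_i\|^{p^*}+\|y_i\|^{p^*}\big)^{q/p^*}\Big)^{1/q}.$$

A second application of Minkowski's inequality bounds the last expression by the right side of (12). Since $p^*\le2\le p_i\le p$, induction proves (12) for the mixed norm. Finally,

$$\left(\|x\|^{p^*}+\|y\|^{p^*}\right)^{1/p^*}\le2^{1/p^*-1/p}\left(\|x\|^p+\|y\|^p\right)^{1/p},$$

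and substituting this into (12) gives (3). $\square$
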